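# TOKENIZER DIMENSION AND THE WIDTH OF ONE-LAYER TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A badly placed token boundary can force a one-layer Transformer to be wide. Can a sufficiently clever tokenizer avoid this on many tasks at once? We study arbitrary tokenizers, which may inspect the whole input and perform any computation. The governing budget is the *dimension* $D$ of the span of the token-at-position indicators, modulo constants. It is at most length times vocabulary size.

Our main result is an asymptotically exact conservation law. Take all strings of $n$ blocks over a fixed alphabet, and tasks that threshold the count of a block predicate over a chosen set of blocks. If the predicates have total linear rank $R$, some tokenizer with $D=R$ gives constant width on every task. For fixed $\delta>0$, every tokenizer with $D\le R-\delta n$ leaves a task whose exact computation needs one-layer width $\Omega(n/\log n)$, at fixed head count, logarithmic precision, and polynomial length.

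In the same regime, every tokenizer of fixed vocabulary and linear length needs width $\Omega(n/\log n)$ on some local set-intersection task. Reaching width $n^{o(1)}$ on all threshold tasks that pair the bits of two $n$-bit strings requires $D\ge n^{2-o(1)}$. The exponent is optimal, whereas two layers on raw bits need only logarithmic width. Conventional budgets do not determine $D$: a four-merge blockwise BPE tokenizer escapes a known tradeoff between fixed boundaries at identical vocabulary, length, and token-length histogram.

## 1 INTRODUCTION

Consider a string of $n$ three-bit blocks $abc$. Anonymous (2026) shows that the grouping $[ab][c]$ makes $\bigvee_\ell(a_\ell\wedge b_\ell)$ easy for one Transformer layer and $\bigvee_\ell(b_\ell\wedge c_\ell)$ hard. The grouping $[a][bc]$ does the reverse, and every fixed mixture of the two is hard on at least one task.

Now let the boundary depend on the bits. Inside each block, run byte-pair encoding (BPE) with the merges $01,10,00,11$ in that order. The vocabulary, length, and token-length histogram stay the same, yet both tasks now have constant width (Proposition 1).

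The tradeoff between fixed boundaries therefore does not settle whether tokenizers must trade one task against another. A tokenizer could hide useful information in its boundaries, reorder the input, or append computed features. We ask what is conserved when all of this is allowed.

The answer, for the counting tasks defined below, is a linear dimension. If the tokenizer's indicators span the predicates that a task counts, attention can add them up. We prove an asymptotic converse over all tokenizers: an arbitrary encoder followed by a narrow layer with an arbitrary decoder saves only $o(n)$ dimensions over this construction.

Linear algebra alone does not give this converse. The $2^n$ tests $\mathbf 1[x=y]$ are linearly independent, yet each is a threshold of a weighted sum of the $n$ raw bits. Parameter counting also fails, since our tasks have $O(n)$-bit descriptions that fit in the positional embeddings. Our proof multiplies several tasks together. A product of tasks has a longer description, while a product of the Fourier waves that attention can detect is again a single wave with $D$ frequencies.

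### 1.1 Contributions

1. **Transfer for arbitrary tokenizers.** Theorem 1 bounds, in terms of $D$, how many nearly orthogonal functions can correlate with those waves.
2. **An exact conservation law.** For a fixed block alphabet and exact counting tasks, the dimension needed for narrow one-layer computation equals the rank of the predicates, up to $o(n)$ (Theorem 2). This gives a span test for which predicates a blockwise tokenizer makes hard to count.
3. **The price of universality.** Serving $B$ cyclic alignments of $n$ bit pairs costs dimension $nB$, up to a factor $O(\log B)$, within the width ranges of Theorem 3. Serving all pairings at subpolynomial width costs $n^{2-o(1)}$. For parity tasks, the lower bound holds at average accuracy $2/3$.
4. **An explicit graph bound.** We obtain $K\times K$ bipartite graphs whose set-intersection representations need $\Omega((\log K/\log\log K)^2)$ labels, whatever the rule on intersection sizes (Corollary 3).

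## 2 Related work

The closest work is Anonymous (2026), from which we take the question, the three-bit example, and the two-layer construction. That paper subtracts the communication needed to form tokens from a raw communication lower bound. Its conservation identity concerns the average of this charge for input-independent chunks. We treat arbitrary tokenizers and locate a threshold for the width itself.

The communication analysis of one attention layer is due to Sanford et al. (2023) and Bhattamishra et al. (2024). Our Lemma 1 reuses the latter's decomposition into maxima and sums. Chen et al. (2024) prove multi-layer lower bounds for a prescribed encoding. Bechler-Speicher et al. (2026) separate particular graph tokenizations. Rajaraman et al. (2024) and Jafari Fesharaki et al. (2026) study the effect of tokenization on prediction loss.

Lower bounds over arbitrary feature maps are classical when the predictor is a halfspace (Ben-David et al., 2002; Forster, 2002). Our predictor may apply any function to many adaptively chosen sums and maxima.

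Several ingredients are standard. These include spectral-norm bounds for decision trees with linear queries (Kushilevitz & Mansour, 1993), the Johnson-bound calculation from coding theory, and the recovery of dimension from fine-scale packings (Kolmogorov & Tikhomirov, 1959). Alman (2026) and CharRigid (2026) prove constant-fraction matrix rigidity at superlogarithmic rank over fixed finite fields. Those results have a similar flavor to Corollary 3, and the even-moment step in Appendix A.6.2 parallels the use of Jensen's inequality in the latter. Intersection representations are studied by Jukna (2009).

## 3 FORMAL SETUP

We write $\log$ for the binary logarithm and $\mathrm i$ for the imaginary unit.

### 3.1 TOKENIZERS AND THEIR DIMENSION

A *tokenizer* on a finite set $X$ is any map $\tau:X\to V^N$, with $N\ge2$, whose last token is a fixed public symbol. We require neither losslessness nor efficient computation. Its *additive functions* and its *dimension* are

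$$\mathcal A_\tau=\Big\{x\mapsto\sum_{j=1}^N\phi_j(\tau(x)_j)\ :\ \phi_j:V\to\mathbb R\Big\},\qquad D(\tau)=\dim\mathcal A_\tau-1 .$$

The space $\mathcal A_\tau$ contains the constants and is spanned by the indicators $\mathbf 1[\tau(x)_j=y]$. Hence $D(\tau)<N|V|$. Fixed binary chunks of lengths $k_j$ on the full cube have $D=\sum_j(2^{k_j}-1)$, so for them the length histogram determines the dimension.

### 3.2 TRANSFORMER MODEL

We use the model of Bhattamishra et al. (2024), with width $m$, $H$ softmax heads, and output at the last position. An embedding may depend jointly on token and position. Numbers lie on a fixed-point grid with at most $2^p$ values. Each summand of an attention sum is rounded to the grid, and the sum over positions is accumulated exactly.

The lower bounds allow an arbitrary feed-forward map, residual connections, and position-wise normalization. Each task may have its own network, including its own embeddings. Only the tokenizer is shared. The *standard regime* means $H=O(1)$, $p=O(\log n)$, and $N\le n^{O(1)}$.

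### 3.3 POOLING COST

A *pooling protocol* is a finite decision tree. Each node chooses functions $\phi_j:V\to\mathbb R$ and asks for either

$$\sum_j\phi_j(\tau(x)_j)\qquad\text{or}\qquad\max_j\phi_j(\tau(x)_j).$$

A query taking $K$ values on $X$ costs $\log K$ if it is a sum and $\log(2K)$ if it is a maximum. The cost of the protocol is the largest total along a path. Let $\mathrm{PC}_\tau(F)$ be the least cost of computing $F$, or $\infty$ if no protocol does. Restricting $X$ increases neither $D$ nor $\mathrm{PC}$.

**Lemma 1** (Model interface)**.**

1. *If a one-layer Transformer computes $F$ from $\tau$, then $\mathrm{PC}_\tau(F)\le3mH(p+\log N)$.*
2. *Suppose $c(x)=\sum_j\phi_j(\tau(x)_j)$ is integer-valued and $|\phi_j|\le K$, where $K\ge1$. Then every test $\mathbf 1[c\ge\theta]$ is computed by one layer with one head, constant width, and precision $O(\log KN)$.*

In the standard regime, pooling cost $\Omega(n)$ thus implies width $\Omega(n/\log n)$.

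## 4 LOWER-BOUND TRANSFER FOR ARBITRARY TOKENIZERS

Call $e^{\mathrm i\phi}$, for $\phi\in\mathcal A_\tau$, a *wave* of $\tau$. For $f:X\to\mathbb C$, define

$$\|f\|_\tau=\inf\Big\{\sum_k|c_k|\ :\ f=\sum_kc_ke^{\mathrm i\phi_k},\ \phi_k\in\mathcal A_\tau\Big\},$$

where the sums are finite. Given a distribution $\mu$ on $X$, put

$$\langle f,g\rangle=\mathbb E_\mu[f\bar g],\qquad \mathrm{cor}_\tau(f)=\max_{\phi\in\mathcal A_\tau}|\langle f,e^{\mathrm i\phi}\rangle| .$$

**Lemma 2** (Wave expansion)**.**

1. *For functions of finite norm, $\|fg\|_\tau\le\|f\|_\tau\|g\|_\tau$, and $|\langle w,g\rangle|\le\mathrm{cor}_\tau(w)\|g\|_\tau$ for every $w$. In particular, $|w|\equiv1$ implies $\mathrm{cor}_\tau(w)\ge1/\|w\|_\tau$.*
2. *If a protocol of cost $s$ computes $g$ and $|g|\le1$, then $\|g\|_\tau\le2^s$.*
3. *Suppose $c:X\to\{0,\dots,n\}$ and every test $\mathbf 1[c\ge\theta]$ has pooling cost at most $s$. Then $\|f\circ c\|_\tau\le3n2^s$ whenever $|f|\le1$.*

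**Theorem 1** (Capacity of a tokenizer)**.** *Let $\tau$ have dimension $D$, let $\mu$ be any distribution on $X$, and let $t\ge1$. Let $\mathcal W$ be a finite family of functions of modulus at most one. Suppose $\mathrm{cor}_\tau(w)\ge e^{-t}$ for every member and $|\langle w,w'\rangle|\le e^{-5t}$ for distinct members. Then*

$$\ln|\mathcal W|\le D\ln\big(4+4\sqrt{D/t}\big)+5t .$$

The proof rounds each of the $D$ frequencies of a wave at random to one of about $\sqrt{D/t}$ values. This preserves correlation up to a factor $e^{-t}$, and each rounded wave can correlate with only a few members of $\mathcal W$. Appendix A.3 gives the details. The square root is what makes the next theorem exact.

## 5 AN EXACT CONSERVATION LAW

### 5.1 CONSTRUCTION

Fix a finite block alphabet $\Sigma$ and let $X=\Sigma^n$. A *workload* assigns to each block $\ell$ a set $\mathcal G_\ell$ of predicates $\Sigma\to\{0,1\}$. Its *rank* is

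$$R=\sum_{\ell=1}^n\rho_\ell,\qquad\rho_\ell=\dim\operatorname{span}_{\mathbb R}(\mathcal G_\ell\cup\{1\})-1 .$$

Its *counting tasks* are

$$F_{g,S,\theta}(x)=\mathbf 1\Big[\sum_{\ell\in S}g(x_\ell)\ge\theta\Big],$$

where $S\subseteq[n]$, $\theta$ is an integer, and $g\in\mathcal G_\ell$ for all $\ell\in S$. The two tasks of Section 1 have $S=[n]$ and $\theta=1$.

**Theorem 2** (Conservation of dimension)**.** *There is a constant $C=C(\Sigma)$ such that the following hold for every $n\ge2$ and every workload of rank $R$.*

1. *Some tokenizer of dimension $R$ lets one layer compute each counting task with one head, constant width, and $O(\log n)$-bit precision.*
2. *If $\tau$ is any tokenizer under which every counting task has pooling cost at most $s$, then*
$$D(\tau)\ \ge\ R-\frac{Cn}{\log\big(2+\frac{n}{s+\log n}\big)} .$$

*Consequently, for fixed $\delta>0$, every tokenizer with $D(\tau)\le R-\delta n$ leaves a counting task of pooling cost $\Omega(n)$. In the standard regime, that task needs one-layer width $\Omega(n/\log n)$.*

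At pooling cost $o(n)$, the law reads $\sum_\ell\rho_\ell\le D(\tau)+o(n)$. A tokenizer can choose where to spend its dimension, but no encoding stretches that budget by a linear amount.

For the proof, we multiply $O(\log Q)$ functions of counts to form exponentials whose $R$ frequencies are specified to precision $1/Q$. This gives $Q^Re^{-O(n)}$ nearly orthogonal functions at scale $t\asymp n/Q^2$. Theorem 1 permits only $Q^De^{O(n)}$ of them, and taking $Q$ large compares the exponents (Appendix A.4).

### 5.2 MATCHED BUDGETS DO NOT FIX THE DIMENSION

Write $\tau_{AB}$ and $\tau_{BC}$ for the groupings $[ab][c]$ and $[a][bc]$. They and all their fixed mixtures have dimension $4n$.

**Proposition 1** (A matched tokenizer without the tradeoff)**.** *Apply BPE separately to each three-bit block, with merge priority $01,10,00,11$ and leftmost tie-breaking. This tokenizer has the same active vocabulary, length, and per-input length histogram as $\tau_{AB}$ and $\tau_{BC}$. Its dimension is $7n$, and it gives constant one-layer width, at $O(\log n)$-bit precision, on the counting tasks of every predicate on $\{0,1\}^3$.*

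This is consistent with the conservation identity of Anonymous (2026), which assumes input-independent boundaries. The gain comes from using more token types at each position.

### 5.3 CONSEQUENCES

**Corollary 1.**

1. **Serving both groupings.** *Pooling cost $o(n)$ on all counting tasks of $\{a,b,c,ab,bc\}$ requires dimension $(5-o(1))n$, and $5n$ suffices. In particular, no recoding with the same position-wise alphabets as $\tau_{AB}$ achieves it.*
2. **Span test.** *Let $\tau$ apply a fixed map $\sigma:\Sigma\to V^k$ to each block. If a predicate $g$ lies in the span of the token-at-position indicators of $\sigma$, all its counting tasks have constant one-layer width. Otherwise one of them needs width $\Omega(n/\log n)$ in the standard regime.*
3. **Removing all boundaries.** *Fix $k$ and an alphabet of size $v$. On strings of length $n$, consider the tasks that threshold the number of occurrences of a $k$-gram at a given set of positions. Pooling cost $o(n)$ on all of them requires dimension $(1-o(1))(v^k-v^{k-1})n$. Overlapping $k$-gram tokens attain this.*

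For example, disjoint three-digit tokens have dimension $333$ per digit. Serving all three phases of digit grouping costs asymptotically $900$ per digit, under any encoding.

## 6 THE PRICE OF A UNIVERSAL TOKENIZER

We now let the blocks grow. Let $n=dB$, and index $a,b\in\{0,1\}^n$ by $[d]\times\mathbb Z_B$. For an offset $r\in\mathbb Z_B$ and a set $S\subseteq[d]\times\mathbb Z_B$, define

$$c_{r,S}(a,b)=\sum_{(\ell,\alpha)\in S}a_{\ell,\alpha}\,b_{\ell,\alpha+r}.$$

For one offset, the $n$ two-bit tokens $(a_{\ell,\alpha},b_{\ell,\alpha+r})$ make all these counts additive. Listing all $nB$ products does so for every offset, at dimension $nB$. This listing is nearly optimal.

**Theorem 3** (Alignments are paid for separately)**.** *There are absolute constants $c,B_0>0$ with the following property. Let $B\ge B_0$ divide $n$, and let $\tau$ be any tokenizer on $\{0,1\}^{2n}$. Then $D(\tau)\ge c\,nB/\log B$ under each of these hypotheses:*

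1. *every intersection task $\mathbf 1[c_{r,S}\ge1]$ has pooling cost at most $n/B^2$;*
2. *every threshold task $\mathbf 1[c_{r,S}\ge\theta]$ has pooling cost at most $s$, where $s+\log n\le cn/B$;*
3. *protocols of cost at most $s$, where $s+\log n\le cn/B$, compute the parities of the $c_{r,S}$ with accuracy at least $2/3$, averaged over uniform $r,S,a,b$.*

For fixed networks, part 3 also covers stochastic tokenizers into $V^N$, with $N|V|$ in place of $D$. One fixes the tokenizer's randomness to its best value.

A *pairing task* is a test $\mathbf 1[\sum_{(i,j)\in\pi}a_ib_j\ge\theta]$, where $\pi\subseteq[n]\times[n]$ is a partial matching.

**Corollary 2** (No small tokenizer replaces the second layer)**.**

1. *For every $\kappa$ there is a constant $B$ such that, when $B\mid n$, every tokenizer with $N|V|\le\kappa n$ leaves an intersection task $\mathbf 1[c_{r,S}\ge1]$ for which one layer needs $3mH(p+\log N)>n/B^2$.*
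2. *If one tokenizer lets one layer compute every pairing task with $mH(p+\log N)=n^{o(1)}$, then $N|V|>D\ge n^{2-o(1)}$. The tasks with $\theta=1$ alone force $D\ge n^{3/2-o(1)}$.*
3. *At $O(\log n)$-bit precision, a lossless tokenizer of dimension $n^2+2n$ gives constant one-layer width on every pairing task. Two layers on raw bits need only width $O(\log n)$.*

An *intersection representation* of a bipartite graph assigns a set of labels to each vertex, so that adjacency is determined by the size of the intersection. Jukna (2009) proves strong bounds for restricted rules. For arbitrary rules, we know of no earlier explicit bound on the number of labels beyond order $\log K$ for $K\times K$ graphs.

**Corollary 3.** *For infinitely many $K$, an explicit $K\times K$ bipartite graph needs $\Omega((\log K/\log\log K)^2)$ labels in every intersection representation.*

## 7 Scope and Limitations

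The lower bounds concern one-layer Transformers and other pooling protocols, including the latent-bottleneck networks of Appendix A.1. They do not extend to unrestricted second layers, as Corollary 2 shows.

Theorem 2 assumes a fixed block alphabet, a full product domain, and exact computation. Its width constant is exponentially small in $1/\delta$, and we do not know whether this is necessary. The hard task must depend on the tokenizer, since a tokenizer can append any one answer. Its position set $S$ may be irregular.

We bound dimension, and through it $N|V|$. This does not exclude short encodings over very large vocabularies. For intersection tasks alone, the exponent in Corollary 2 remains between $3/2$ and $2$. The constants are not optimized, and we make no claim about training or natural text.

## 8 Conclusion

Content-dependent boundaries can escape a tradeoff that binds fixed boundaries, by spending dimension that vocabulary, length, and histogram do not record. For blockwise counting tasks at depth one, that dimension is the exact price up to $o(n)$, however the tokenizer is computed. For arbitrary pairings, replacing the second layer takes nearly quadratic dimension. Comparisons meant to match tokenizers on one-layer capacity should therefore match dimension as well.

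## A Complete proofs and constructions

### A.1 Lemma 1 (model interface)

**Part 1.** The last token is public, so its query vectors are known. In each head, the logit and value at position $j$ depend only on $j$ and $\tau(x)_j$.

Ask for the maximum logit, at cost at most $p+1$. Then ask for the stabilized softmax denominator and for the at most $m$ coordinates of the weighted value sum. Given the earlier answers, each of these is a sum of $N$ grid values, one per position. It therefore takes at most $N2^p$ values.

The answers determine the output. The total cost is at most $H(m+2)(p+\log N)\le3mH(p+\log N)$.

**Part 2.** We may assume that $\theta$ is an integer with $|\theta|\le KN+1$. Embed token $y$ at position $j$ as $\phi_j(y)$, rounded to the grid, and use uniform attention. With grid step $\Delta$, each summand differs from $\phi_j/N$ by $O(K\Delta)$. Multiplying the attention output by $N$ gives $z$ with $|z-c(x)|=O(KN^2\Delta)$.

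Choose $\Delta$ to be the reciprocal of an integer polynomial in $KN$, so that this error is at most $1/4$. Then

$$\mathrm{ReLU}(4(z-\theta)+3)-\mathrm{ReLU}(4(z-\theta)+2)=\mathbf 1[c(x)\ge\theta].$$

All magnitudes are polynomial in $KN$. □

**Remark.** Variable-length outputs can be padded to length $N$, with one extra sum query revealing the true length.

Part 1 also extends to networks of any depth whose positions exchange information only through latent vectors with public initial values. The bound is multiplied by the number of latents and by the depth. Indeed, by induction on layers, the latents are functions of the transcript, and each position's state is a function of its own token and the transcript.

### A.2 Lemma 2 (wave expansion)

Waves are closed under products and under multiplication by unit scalars. They form a compact subset of $\mathbb C^X$, being a continuous image of a torus. Their convex hull is therefore compact and equals $\{f:\|f\|_\tau\le1\}$.

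**Part 1.** Expand the functions into waves and apply the triangle inequality. For the last claim, take $g=w$.

**Part 2.** For $\phi\in\mathcal A_\tau$ and real $z$,

$$\mathbf 1[\phi=z]=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Te^{\mathrm i\xi(\phi-z)}\,d\xi .$$

This is a limit of averages of waves, so it has norm at most one. In particular, $\mathbf 1[\tau(x)_j\in U]$ has norm at most one for every $U\subseteq V$. Abbreviating $\phi_j(\tau(x)_j)$ to $\phi_j$, we have

$$\mathbf 1[\max_j\phi_j=z]=\prod_j\mathbf 1[\phi_j\le z]-\prod_j\mathbf 1[\phi_j<z],$$

which has norm at most two.

Now induct on the protocol tree. A leaf is a constant of modulus at most one. If the root query costs $s_0$, write $g=\sum_z\mathbf 1[\text{answer}=z]\,g_z$, where $g_z$ is computed by the corresponding subtree. The norms of the indicators sum to at most $2^{s_0}$, and $\|g_z\|_\tau\le2^{s-s_0}$.

**Part 3.** Write

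$$f\circ c=f(0)+\sum_{\theta=1}^n\big(f(\theta)-f(\theta-1)\big)\mathbf 1[c\ge\theta].$$

By part 2, its norm is at most $1+2n2^s\le3n2^s$. □

### A.3 Theorem 1 (capacity of a tokenizer)

Choose token-at-position indicators $z_1,\dots,z_D:X\to\{0,1\}$ that, together with $1$, form a basis of $\mathcal A_\tau$. Up to a unit scalar, every wave has the form $u=\prod_ke^{\mathrm i\theta_kz_k}$. Put

$$q=\max\{4,\lceil\pi\sqrt{D/t}\rceil\},\qquad\eta=\cos(\pi/q).$$

Since $\cos y\ge e^{-y^2}$ on $[0,\pi/4]$, we have $\eta^D\ge e^{-t}$.

Let $\mathcal N$ consist of the functions $\prod_k\zeta_k^{z_k}$ in which every $\zeta_k$ is a $q$-th root of unity. Then $|\mathcal N|\le q^D$.

**Rounding.** The convex hull of the $q$-th roots of unity contains the disc of radius $\eta$. Hence there are independent random $q$-th roots $\alpha_k,\beta_k$ with $\mathbb E\alpha_k=\eta$ and $\mathbb E\beta_k=\eta e^{\mathrm i\theta_k}$. Because each $z_k(x)$ is $0$ or $1$,

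$$\mathbb E\prod_k\alpha_k(\beta_k/\alpha_k)^{z_k(x)}=\eta^Du(x)\qquad\text{for every }x .$$

Thus $\eta^Du$ is an average of unit multiples of members of $\mathcal N$. Each $w\in\mathcal W$ therefore has some $\chi\in\mathcal N$ with $|\langle w,\chi\rangle|\ge e^{-2t}$.

**Counting.** Suppose $w_1,\dots,w_J$ share the same $\chi$. Choose unit scalars $c_k$ making each $\langle c_kw_k,\chi\rangle$ positive. By Cauchy–Schwarz,

$$J^2e^{-4t}\le\mathbb E_\mu\Big|\sum_kc_kw_k\Big|^2\le J+J^2e^{-5t}.$$

So $J\le e^{4t}/(1-e^{-t})\le e^{5t}$. It follows that $|\mathcal W|\le q^De^{5t}$, and $q\le4+4\sqrt{D/t}$. □

### A.4 Theorem 2 (conservation of dimension)

Let $v=|\Sigma|$. We may assume $v\ge2$. For each $\ell$, choose $g_{\ell,1},\dots,g_{\ell,\rho_\ell}\in\mathcal G_\ell$ that are linearly independent together with $1$. Note that $\rho_\ell<v$ and $R\le vn$.

#### A.4.1 Upper bound

Emit the $R$ bits $g_{\ell,j}(x_\ell)$ as tokens, followed by the public symbol. (If $R=0$, emit a constant string.) The blocks vary independently, so the dimension is $R$.

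Each $g\in\mathcal G_\ell$ is an affine combination of the chosen predicates. The coefficients are bounded in terms of $\Sigma$, since $\Sigma$ has finitely many predicates. Lemma 1(2) now applies.

#### A.4.2 Lower bound

Write $D=D(\tau)$. We may assume $D\le R$. Let $\mu$ be uniform on $\Sigma^n$, and let $Q\ge2$ be a power of two, chosen below. For $k\in\{0,\dots,Q-1\}^R$, define

$$w_k(x)=\exp\Big(\frac{\mathrm i}{vQ}\sum_{\ell,j}k_{\ell,j}\,g_{\ell,j}(x_\ell)\Big).$$

**Step 1: small norm.** For a predicate $g$ and $0\le\beta<\log Q$, let $S(g,\beta)$ be the set of blocks $\ell$ for which some $j$ has $g_{\ell,j}=g$ and bit $\beta$ of $k_{\ell,j}$ equal to one. Then

$$w_k(x)=\prod_{g,\beta}\exp\Big(\frac{\mathrm i2^\beta}{vQ}\sum_{\ell\in S(g,\beta)}g(x_\ell)\Big).$$

There are at most $2^v\log Q$ factors. Each is a function of a count whose thresholds are all counting tasks. Lemma 2 gives

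$$\ln\|w_k\|_\tau\le2^v(\log Q)\ln(3n2^s)\le2^{v+1}Q(s+\log n).\tag{1}$$

**Step 2: near orthogonality.** A tuple of predicates that is independent together with $1$ has a positive definite covariance matrix under the uniform distribution on $\Sigma$. There are finitely many such tuples. Let $\lambda\in(0,1]$ be a lower bound on all their eigenvalues, and put $\gamma=\lambda/(3v^2)$.

For indices $k,k'$, set

$$Y_\ell=\frac1{vQ}\sum_j(k_{\ell,j}-k'_{\ell,j})\,g_{\ell,j}(x_\ell).$$

Then $|Y_\ell|\le1$. Let $Y'_\ell$ be an independent copy. Since $\cos y\le1-y^2/3$ for $|y|\le2$,

$$|\mathbb Ee^{\mathrm iY_\ell}|^2=\mathbb E\cos(Y_\ell-Y'_\ell)\le1-\tfrac23\operatorname{Var}Y_\ell\le\exp\big(-\tfrac23\operatorname{Var}Y_\ell\big).$$

Also $\sum_\ell\operatorname{Var}Y_\ell\ge\lambda\|k-k'\|_2^2/(vQ)^2$. Independence of the blocks yields

$$|\langle w_k,w_{k'}\rangle|\le\exp\big(-\gamma\|k-k'\|_2^2/Q^2\big).\tag{2}$$

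**Step 3: packing.** The number of $y\in\mathbb Z^R$ with $\|y\|_2^2\le n$ is at most

$$e^n\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^R\le e^{n+R}.$$

Greedy selection therefore gives at least $Q^Re^{-n-R}$ indices with pairwise squared distance greater than $n$. Let $\mathcal W$ be the corresponding functions, and put $t=\gamma n/(5Q^2)$. By (2), their pairwise correlations are at most $e^{-5t}$.

**Step 4: comparing exponents.** Put $\Lambda=n/(s+\log n)$ and $c_0=\gamma/(5\cdot2^{v+1})$. If $c_0\Lambda<8$, the claimed bound is trivial for $C\ge v\log(2+8/c_0)$, because $R\le vn$.

Otherwise let $Q$ be the largest power of two with $Q^3\le c_0\Lambda$. Then $Q\ge2$ and $\ln Q\ge c_1\log(2+\Lambda)$ for some $c_1=c_1(\Sigma)>0$. The right side of (1) is at most $t$. Hence $t\ge1$, and $\mathrm{cor}_\tau(w_k)\ge e^{-t}$ by Lemma 2(1).

Since $D\le vn$, we have $\sqrt{D/t}\le Q\sqrt{5v/\gamma}$. Also $5t\le n$. Theorem 1 gives

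$$R\ln Q-n-R\le D\ln Q+vn\ln\big(4+4\sqrt{5v/\gamma}\big)+n .$$

Thus $(R-D)\ln Q=O_\Sigma(n)$, which proves part 2.

Finally, $D\le R-\delta n$ forces $\Lambda\le2^{C/\delta}$, that is, $s\ge2^{-C/\delta}n-\log n$. Lemma 1(1) gives the width bound. □

### A.5 Proposition 1 and Corollary 1

**Proposition 1.** Exactly one merge fires in each block. Let $P_y$ and $T_y$ indicate that the block's first and second token, respectively, equals $y$.

| Block | Tokens | Indicator of the block |
|---|---|---|
| 000 | [00][0] | $P_{00}$ |
| 001 | [0][01] | $P_0$ |
| 010 | [01][0] | $T_0-P_{00}-P_{10}$ |
| 011 | [01][1] | $T_1-P_{11}$ |
| 100 | [10][0] | $P_{10}$ |
| 101 | [1][01] | $T_{01}-P_0$ |
| 110 | [1][10] | $T_{10}$ |
| 111 | [11][1] | $P_{11}$ |

All six one- and two-bit tokens occur, and each block yields one token of each length. The last column shows that every function of a block is additive. The dimension is therefore $7n$, and Lemma 1(2) gives the networks. □

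**Corollary 1.** For part 1, the five predicates are independent together with $1$, so $R=5n$ and Theorem 2 applies. A map with the position-wise alphabets of $\tau_{AB}$ has dimension at most $(3+1)n$.

For part 2, the positive case is Lemma 1(2). In the other case, take the workload consisting of $g$ and the indicators of $\sigma$. Its rank is $D(\tau)+n$, so some counting task has cost $\Omega(n)$. Each task for an indicator of $\sigma$ needs only one sum query, of cost at most $\log(n+1)$. For large $n$, the hard task is therefore one for $g$.

For part 3, call one letter $0$. Modulo constants, the span of the positioned $k$-gram indicators has as a basis the products $\prod_{j\in J}\mathbf 1[x_j=y_j]$, where $J$ is nonempty, $\max J-\min J<k$, and every $y_j\ne0$. Each value of $\min J$ contributes $(v-1)v^{k-1}$ products, or fewer in the last $k-1$ positions. This gives the upper bound.

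For the lower bound, cut the string into blocks of a constant length $B$ and fix any remainder. The $k$-gram predicates inside a block have rank at least $(B-k+1)(v-1)v^{k-1}$. Their counting tasks are among the given tasks. Apply Theorem 2, let $n\to\infty$, and then let $B\to\infty$. □

### A.6 Theorem 3 (alignments are paid for separately)

Write $D=D(\tau)$. We may assume $D\le nB$.

#### A.6.1 Intersection tasks

Restrict to inputs in which each block of $a$ and each block of $b$ contains exactly one $1$. Such an input is a sequence $u_1,\dots,u_d\in\mathbb Z_B^2$. Let $\mu$ be uniform on these sequences.

Given sets $E_\ell\subseteq\mathbb Z_B^2$, put $S_r=\{(\ell,\alpha):(\alpha,\alpha+r)\in E_\ell\}$. Then

$$\prod_{\ell=1}^d\mathbf 1[u_\ell\notin E_\ell]=\prod_{r\in\mathbb Z_B}\mathbf 1[c_{r,S_r}=0].$$

By hypothesis 1 and Lemma 2, this function has norm at most $2^{B\cdot n/B^2}=2^d$. Taking some $E_\ell$ empty gives the same bound for products over any subset of the blocks.

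For sign tables $\sigma_\ell:\mathbb Z_B^2\to\{\pm1\}$, let $w_\sigma=\prod_\ell\sigma_\ell(u_\ell)$. Write $\sigma_\ell(u)=2\cdot\mathbf 1[u\notin E_\ell]-1$ and expand the product. The absolute coefficients sum to $3^d$, so $\|w_\sigma\|_\tau\le6^d\le e^t$ with $t=2d$.

Fix $\sigma$ and draw $\sigma'$ uniformly. Then $\langle w_\sigma,w_{\sigma'}\rangle=\prod_\ell Y_\ell$, where the $Y_\ell$ are independent averages of $B^2$ uniform signs. Put $\varepsilon=e^{-10}$, so that $\varepsilon^d=e^{-5t}$.

By the AM–GM inequality, a correlation larger than $\varepsilon^d$ in absolute value requires $\sum_\ell|Y_\ell|>\varepsilon d$. A union bound over the signs of the $Y_\ell$, followed by Hoeffding's inequality, bounds the probability of this event by $2^d\exp(-\varepsilon^2dB^2/2)$.

Since $dB^2=nB$, greedy selection yields at least $2^{-d}\exp(\varepsilon^2nB/2)$ functions satisfying the hypotheses of Theorem 1. Using $D/t\le B^2$, we obtain

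$$\varepsilon^2nB/2\le D\ln(4+4B)+11n/B .$$

For large $B_0$, the last term is at most half the left side. Hence $D=\Omega(nB/\log B)$. □

#### A.6.2 Threshold and parity tasks

For an $n\times n$ matrix $M$ over $\mathbb F_2$, let $\chi_M(a,b)=(-1)^{a^{\mathsf T}Mb}$. We use only block-diagonal matrices with $d$ blocks of size $B$. Under the uniform distribution,

$$\langle\chi_M,\chi_{M'}\rangle=\Pr[(M-M')b=0]=2^{-\operatorname{rank}(M-M')}.$$

For a task $T=(r,S)$, we have $(-1)^{c_{r,S}}=\chi_{M_T}$. Here $M_T$ places the indicator of $S$ on the $n$ entries of offset $r$. Different offsets use disjoint entries.

Put $A=3n2^s$. Either hypothesis supplies sign-valued functions $g_T$ with

$$\|g_T\|_\tau\le A,\qquad\mathbb E_T\langle\chi_{M_T},g_T\rangle\ge1/3.\tag{3}$$

Under hypothesis 2, take $g_T=\chi_{M_T}$ and use Lemma 2(3). Under hypothesis 3, take the protocols' outputs as signs and use Lemma 2(2).

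Take $B_0\ge25600$ and $t=n/25600$, so that $t\ge1$. Let $\mathcal M$ be the set of block-diagonal $M$ with $\mathrm{cor}_\tau(\chi_M)\ge e^{-t}$. We bound $|\mathcal M|$ in both directions.

**Upper bound.** Let $k=\lfloor8t\rfloor$. There are at most $2^{d+k}$ lists of block ranks with sum at most $k$. There are at most $2^{2Bj}$ blocks of rank $j$. So at most $2^{d+k+2Bk}\le2^{n+24Bt}$ block-diagonal matrices have rank at most $k$.

Choose a maximal subset of $\mathcal M$ whose pairwise differences have rank greater than $k$. Its characters have pairwise correlations at most $2^{-8t}\le e^{-5t}$, so Theorem 1 bounds its size. By maximality, every member of $\mathcal M$ is within rank $k$ of this subset. Therefore

$$\log|\mathcal M|\le D\log\big(4+4\sqrt{D/t}\big)+n+32Bt.\tag{4}$$

**Lower bound.** Choose an even integer $h$ with $B/200\le h\le B/144$. If $c$ is small enough, the condition $s+\log n\le cn/B$ gives $h\ln(6A)\le t$.

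Draw independent uniform tasks $T_1,\dots,T_h$. Put $M=\sum_jM_{T_j}$ and $G=\prod_jg_{T_j}$, so that $\|G\|_\tau\le A^h$. Jensen's inequality and (3) give

$$\mathbb E\langle\chi_M,G\rangle=\mathbb E_x\Big(\mathbb E_T\,\chi_{M_T}(x)g_T(x)\Big)^h\ge3^{-h}.$$

Split the expectation on the left into three cases.

- **Fewer than $h/2$ distinct offsets occur.** Then more than $h/2$ draws repeat an earlier offset. This has probability at most $2^h(h/B)^{h/2}\le6^{-h}$.
- **At least $h/2$ offsets occur and $M\notin\mathcal M$.** Lemma 2(1) gives $|\langle\chi_M,G\rangle|\le A^he^{-t}\le6^{-h}$.
- **At least $h/2$ offsets occur and $M\in\mathcal M$.** Given the offsets, $M$ is uniform on at least $2^{nh/2}$ matrices. This case has probability at most $|\mathcal M|2^{-nh/2}$.

Since $|\langle\chi_M,G\rangle|\le1$ always,

$$|\mathcal M|2^{-nh/2}\ge3^{-h}-2\cdot6^{-h}\ge6^{-h}.$$

Hence $\log|\mathcal M|\ge nh/2-3h\ge nB/400-n$.

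Combine this with (4), using $32Bt=nB/800$ and $D/t\le25600B$:

$$D\log(4+640\sqrt B)\ge nB/800-2n\ge nB/1600 .$$

Thus $D=\Omega(nB/\log B)$. □

### A.7 Corollaries 2 and 3

**Corollary 2.** For part 1, choose $B\ge B_0$ with $cB/\log B>\kappa$. Since $D<\kappa n$, hypothesis 1 of Theorem 3 must fail. Apply Lemma 1(1).

For part 2, let $s=n^{o(1)}$, with $s\ge1$, bound the pooling costs. Take $B=\lfloor cn/(2(s+\log n))\rfloor$. Keep the largest multiple of $B$ among the $n$ coordinates of each string, and set the rest to zero. For large $n$, at least $n/2$ coordinates remain and $B\ge B_0$.

Every threshold of a count $c_{r,S}$ is a pairing task, so Theorem 3(2) gives

$$D=\Omega\Big(\frac{n^2}{(s+\log n)\log n}\Big).$$

For $\theta=1$, take $B=\lfloor\sqrt{n/(2s)}\rfloor$ instead. Theorem 3(1) gives $D=\Omega(n^{3/2}/(\sqrt s\log n))$.

For part 3, emit all raw bits and all products $a_ib_j$, and apply Lemma 1(2).

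The two-layer network uses the lookup lemma of Anonymous (2026, Appendix A.9.1). It states that, for any public map $f$ with $f(j)\le j$, a causal head of width and precision $O(\log N)$ copies the value at position $f(j)$ exactly to position $j$. With two such heads, the later member of each matched pair obtains both bits $y,y'$ and a public flag equal to one. All other positions have flag zero. Each position writes $\mathrm{ReLU}(y+y'+\text{flag}-2)$, and the second layer thresholds the sum as in Lemma 1(2). □

**Corollary 3.** Let $n$ be a large power of two, and let $B$ be the largest power of two not exceeding $cn/(4\log n)$. Join a task $(r,S)$ to an input $(a,b)$ when $c_{r,S}(a,b)$ is odd. Pad the task side with isolated vertices so that both sides have $K=4^n$ vertices.

Suppose a representation uses $L\le n^2$ labels. Tokenize each input as the characteristic vector of its label set, so that $D\le L$. Each task is then computed by one sum query, of cost at most $\log(L+1)\le3\log n$. Theorem 3(3) gives

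$$L\ge c\,nB/\log B=\Omega(n^2/\log^2n).\qquad\square$$
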